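\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tower}{\mathrm{tower}}

\title{Short Proofs That Unsatisfiable Linear CNF Formulas\\ Are Large and Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{linear} CNF formula, no two clauses share more than one variable.
Scheder proved that for $k\ge2$, the smallest unsatisfiable linear $k$-CNF
formula has more than $\frac{4^k}{8e^2(k-1)^2}$ and at most $4k^24^k$ clauses.
We give a shorter, self-contained proof. It gains a factor of $2$ in the upper
bound and, asymptotically, in the lower bound. We also reprove his two theorems
on the structure of such formulas. For $k\ge2$, their resolution trees have at
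least $2^{2^{k/2-1}}$ leaves, and if no clause is used twice, the number of
leaves is at least a tower of twos of height $k-40$. For the tower bound, one
weight function and a greedy walk replace the nested induction of the original
proof.
\end{abstract}

\section{Introduction}

How many clauses does it take to make a $k$-CNF formula unsatisfiable? Without
further restrictions, the answer is $2^k$. With fewer clauses, a random
assignment falsifies less than one of them on average, while the $2^k$ clauses
on a fixed set of $k$ variables exclude every assignment. What happens if two
variables may meet in only one clause? Scheder~\cite{Sch10} showed that the
answer rises to roughly $4^k$, and that all such unsatisfiable formulas need
huge treelike refutations. This paper gives short proofs of these facts.

A \emph{literal} is a boolean variable $x$ or its complement $\bar x$. For us, a
\emph{clause} is a set of literals on distinct variables, and a \emph{formula}
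is a finite set of clauses. An assignment \emph{satisfies} a formula if it makes
some literal of every clause true. In a \emph{$k$-CNF formula}, all clauses have
exactly $k$ literals. A formula is \emph{linear} if distinct clauses never share
two variables, and \emph{weakly linear} if they never share two literals. Linear
formulas are weakly linear.

\medskip
\noindent\emph{Example.} The formula $(x\vee y)\wedge(\bar y\vee z)$ is linear.
The formula $(x\vee y)\wedge(\bar x\vee\bar y)$ is only weakly linear.
\medskip

The main theorem of~\cite{Sch10} is the following.

\begin{theorem}[\cite{Sch10}]\label{thm-bounds}
Let $k\ge2$. An unsatisfiable weakly linear $k$-CNF formula has more than
$\frac{4^k}{8e^2(k-1)^2}$ clauses. Some linear $k$-CNF formula with $4k^24^k$
clauses is unsatisfiable.
\end{theorem}

Our proof also gives the upper bound $2k^24^k$ and the lower bound
$\frac{4^k}{4e^2(k+1)^2}$, which is the better one for $k\ge6$. The only outside
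fact it needs is that there is a field of order $q$ for every power of two
$q\ge2$.

The simplification lies mainly in the lower bound. The original proof deletes a
literal of maximum degree from every clause and quotes the Lopsided Local Lemma.
One lemma then shows that an unsatisfiable formula has many literals of large
degree, and a second one shows that many literals of large degree force many
clauses. We avoid this detour. We take any literal that occurs too often, delete
it from all its clauses, and recurse on the remaining clauses. The shortened
clauses are pairwise disjoint, so they cost almost nothing. This induction
replaces both lemmas, and a direct count of satisfying assignments finishes the
proof.

\subsection{Resolution Trees}

Suppose that exactly one literal $u$ of a clause $C$ has its complement in the
clause $D$. The \emph{resolvent} of the two is then the clause
$(C\cup D)\setminus\{u,\bar u\}$.

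\begin{definition}
A \emph{resolution tree} of a formula $F$ is a finite rooted tree with a clause
at every node. The leaves carry clauses of $F$, every inner node has two
children and carries their resolvent, and the root carries the empty clause. The
tree is \emph{strict} if its leaves carry pairwise distinct clauses. A formula
with a strict resolution tree is \emph{strictly treelike}.
\end{definition}

The formulas that have a resolution tree are exactly the unsatisfiable ones. For
weakly linear formulas, these trees are doubly exponential in $k$.

\begin{theorem}[\cite{Sch10}]\label{thm-treelike}
If $k\ge2$ and $T$ is a resolution tree of a weakly linear $k$-CNF formula, then
$T$ has at least $2^{2^{k/2-1}}$ leaves.
\end{theorem}

Like Scheder, we take a random walk in $T$. A union bound over pairs of steps
replaces his estimate of an expected weight, and we do not need to know that
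smallest resolution trees are regular.

Strict trees are far larger still. Put $\tower_a(n)=1$ for $n\le0$ and
$\tower_a(n)=a^{\tower_a(n-1)}$ for $n\ge1$.

\begin{theorem}\label{thm-strict}
If a weakly linear $k$-CNF formula is strictly treelike, then it has at least
$\tower_2(k-40)$ clauses.
\end{theorem}

This implies the bound $\tower_{2-\epsilon}(k-c)$ of~\cite{Sch10}, with $c=40$
for every $\epsilon$. Here our argument differs most from the original, which
attaches a graph to every node, tracks the number of vertices needed to hit its
cliques of each size, and builds large antichains by a nested induction. We give
each node a single weight and always walk to the lighter child.

\subsection{Related Work}

Unsatisfiable linear $k$-CNF formulas for every $k$ were constructed by
Porschen, Speckenmeyer and Zhao~\cite{PSZ09} and by Scheder~\cite{Sch07}. Before
Theorem~\ref{thm-bounds}, the minimum size was known to lie between
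$\Omega(4^k/k^3)$ and $O(k^44^k)$~\cite{Sch08}. See~\cite{GMSW09} for a survey of
the area.

Our upper bound has no new idea. We use Scheder's random signs. Where he follows
Kuzjurin~\cite{Kuz95} and Kostochka and R\"odl~\cite{KR10} in describing a dense
linear hypergraph by a Vandermonde system, we use the classical description by
lines in an affine plane.

The plan of shortening edges and then applying the Local Lemma is due to
Erd\H{o}s and Lov\'asz~\cite{EL75}. Later work on linear hypergraphs, such
as~\cite{KS16}, also deletes a vertex of maximum degree from each edge. The
induction in our Lemma~\ref{lem-shorten} is modeled on one by Welzl, which is
used in~\cite{Sch10} to count edges. Our observation is that it can do the
shortening itself. Lemma~\ref{lem-count} is a special case of the Lopsided Local
Lemma of Erd\H{o}s and Spencer~\cite{ES91}. We prove it in full, in the counting
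style of Rosenfeld~\cite{Ros20} and of Wanless and Wood~\cite{WW22}. The latter
treat formulas in which each variable, rather than each literal, occurs a
bounded number of times.

Steering by an exponential weight goes back to Erd\H{o}s and
Selfridge~\cite{ES73}. Our invariant in Lemma~\ref{lem-greedy} is of the kind
that Miller~\cite{Mil12} uses to build infinite words avoiding forbidden
subwords. Alon, Kostochka, Reiniger, West and Zhu~\cite{AKRWZ16} prove related
height bounds for complete trees whose leaves are joined to ancestors without
creating short cycles. Our trees may be arbitrarily unbalanced.

\section{Upper and Lower Bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-bounds}]
Let $q$ be the smallest power of two with $q\ge k2^k\ln2$, and fix a $k$-element
set $X\subseteq GF(q)$. The variables are the $kq$ points of $X\times GF(q)$.
Turn each of the $q^2$ lines $\{(x,ax+b): x\in X\}$, where $a,b\in GF(q)$, into a
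clause, choosing all signs in all clauses independently and uniformly at random.
Two lines share at most one point, so the formula is linear. Its expected number
of satisfying assignments is
\[
 2^{kq}(1-2^{-k})^{q^2}<\exp\bigl(kq\ln2-q^22^{-k}\bigr)\le1 .
\]
Hence some choice of signs gives an unsatisfiable formula. It has
$q^2<(2k2^k\ln2)^2<2k^24^k$ clauses. To get exactly $4k^24^k$, add clauses on
fresh variables.
\end{proof}

We turn to the lower bound. For a formula $G$ and a literal $u$, let $G-u$
consist of the clauses of $G$ that do not contain $u$. The \emph{load} of $u$ in
$G$ is
\[
 \sum_{C\in G,\ u\in C}2^{k-|C|}.
\]
Thus an occurrence in a clause of size $k$ counts once, and an occurrence in a
clause of size $k-1$ counts twice.

\begin{lemma}\label{lem-shorten}
Let $d\ge0$ be real, and let $F$ be a weakly linear $k$-CNF formula with
$|F|\le d^2/4$. By deleting at most one literal from each clause, we can make
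all loads at most $d$.
\end{lemma}

\begin{proof}
We use induction on $|F|$. If no literal lies in more than $d$ clauses, delete
nothing. Otherwise let $u$ be such a literal. Then
\[
 0\le|F-u|<d^2/4-d<(d-2)^2/4 .
\]
In particular $d>4$, and by induction we can shorten $F-u$ so that all its loads
are at most $d-2$. From the other clauses of $F$, delete $u$. By weak linearity
they become pairwise disjoint sets of literals, so together they add at most $2$
to any load.
\end{proof}

\begin{lemma}\label{lem-count}
Let $G$ be a formula whose clauses have between $1$ and $k$ literals. If all
loads in $G$ are at most $\frac{2^k}{e(k+1)}$, then $G$ is satisfiable.
\end{lemma}

\begin{proof}
For $H\subseteq G$, let $N(H)$ count the assignments to the variables of $G$ that
satisfy $H$. We claim that for every $H\subseteq G$ and every literal $u$,
\begin{equation}\label{eq-count}
 N(H-u)\le\Bigl(1+\frac1k\Bigr)N(H).
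\end{equation}
This suffices. Applying it to all literals in turn leads from $G$ to the formula
with no clauses, and since $N(\emptyset)>0$, we get $N(G)>0$.

We prove \eqref{eq-count} by induction on $|H|$. It is trivial if $u$ does not
occur in $H$, so assume that $H':=H-u$ is smaller than $H$. Fix a clause
$C=\{u_1,\dots,u_j\}$ of $H$ that contains $u$, and put
$H'':=H'-\bar u_1-\dots-\bar u_j$. Using the induction hypothesis $j\le k$ times
gives $N(H'')\le eN(H')$.

Suppose $\alpha$ satisfies $H'$ and falsifies $C$. Its true literals on the
variables of $C$ are $\bar u_1,\dots,\bar u_j$, and none of these occurs in
$H''$. So all $2^j$ assignments that agree with $\alpha$ outside these variables
satisfy $H''$. Distinct choices of $\alpha$ differ outside these variables.
Hence there are at most $2^{-j}N(H'')\le e2^{-|C|}N(H')$ such $\alpha$.

An assignment that satisfies $H'$ but not $H$ falsifies a clause of $H$
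containing $u$. Therefore
\[
 N(H')-N(H)\le eN(H')\sum_{C\in H,\ u\in C}2^{-|C|}\le\frac{N(H')}{k+1},
\]
which rearranges to \eqref{eq-count}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-bounds}]
Let $d=\frac{2^k}{e(k+1)}$, and let $F$ be a weakly linear $k$-CNF formula with
\[
 |F|\le\frac{d^2}{4}=\frac{4^k}{4e^2(k+1)^2}.
\]
Shorten $F$ by Lemma~\ref{lem-shorten}. No clause becomes empty, since $k\ge2$.
By Lemma~\ref{lem-count} the shortened formula has a satisfying assignment, and
this also satisfies $F$.

For $k\ge6$ we have $4(k+1)^2\le8(k-1)^2$, and the theorem follows. For
$2\le k\le5$ we have $2^k<8e^2$, so the bound in the theorem is below the trivial
bound $2^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm-treelike}}

We first label the edges of a resolution tree. If a node is obtained by removing
$u$ from the clause of one child and $\bar u$ from that of the other, the edges
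to these children get the labels $u$ and $\bar u$, respectively. On the way up
from a leaf, a literal can only disappear along an edge that it labels. As the
root carries the empty clause,
\begin{equation}\label{eq-path}
 \text{every literal of a leaf's clause labels an edge between that leaf and the root.}
\end{equation}

Let $T$ be a resolution tree of a weakly linear $k$-CNF formula $F$. Choose an
assignment uniformly at random and walk from the root to a leaf, always along
the edge whose label is false. We read the value of a variable only when it is
first needed. List the distinct labels on the walk as $u_1,\dots,u_s$, in order
of first appearance. By \eqref{eq-path}, this list contains all literals of the
clause $C$ at which the walk ends.

For fixed $i<j$, let $E_{ij}$ be the event that $u_i$ and $u_j$ exist and are the
first two literals of $C$ in the list. We claim that $\Pr[E_{ij}]\le2^{2-k}$.
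Condition on the walk up to the first appearance of $u_j$. At most one clause of
$F$ contains both $u_i$ and $u_j$. For $E_{ij}$ to occur, its other $k-2$
literals must be false and different from $u_1,\dots,u_j$. So their variables
must be unread so far, and each must take one prescribed value. This proves the
claim.

Put $L=2^{k/2-1}$ and $\ell=\lceil L\rceil$. If $s\le\ell$, then $E_{ij}$ occurs
for some $i<j\le\ell-k+2\le L$. (For $k=2$, note that $\ell=L=1$.) Hence
\[
 \Pr[s\le\ell]\le\frac{L^2}{2}\cdot2^{2-k}=\frac12 .
\]
With probability at least $\frac12$, the walk thus ends at a leaf whose path has
more than $\ell$ distinct labels. Each such leaf is reached with probability at
most $2^{-\ell-1}$, so there are at least $2^\ell\ge2^L$ of them.
\qed

\section{Proof of Theorem~\ref{thm-strict}}

Let $T$ be a strict resolution tree of a weakly linear $k$-CNF formula $F$. We
may assume $k>40$. Using \eqref{eq-path}, let every leaf \emph{mark} $k$ edges on
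its path to the root, one labeled with each literal of its clause. Distinct
leaves carry distinct clauses, and these share at most one literal. Therefore
\begin{equation}\label{eq-marks}
 \text{no pair of distinct edges is marked by two different leaves.}
\end{equation}
This is all we need to know about $F$. We will find a leaf whose marks are spread
very far apart. The \emph{depth} of a node is its distance from the root, and
the depth of an edge is that of its endpoint farther from the root.

\begin{lemma}\label{lem-greedy}
There is a leaf, of depth $t$ say, such that $(3/2)^{t-j}\le8(j-i)^2$ whenever it
marks edges of depths $i<j$.
\end{lemma}

\begin{proof}
Let $a$ be a node of depth $t$. Call a pair $(i,j)$ with $1\le i<j\le t$
\emph{alive at $a$} if some leaf in the subtree of $a$ marks both the $i$th and
the $j$th edge of the path from the root to $a$. Define
\[
 W(a):=\sum_{(i,j)\text{ alive at }a}\frac{(3/2)^{t-j}}{(j-i)^2}.
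\]
Suppose $a$ has children $b$ and $c$. If a pair with $j\le t$ is alive at one
child, then it is alive at $a$, and by \eqref{eq-marks} it is not alive at the
other child. Its term grows by a factor of $3/2$. The pairs with $j=t+1$
contribute at most $\sum_{g\ge1}g^{-2}<2$ to each child. Thus
\[
 W(b)+W(c)\le\tfrac32W(a)+4 .
\]
So if $W(a)\le8$, the lighter child also has weight at most $8$. The root has
weight $0$, and always moving to the lighter child takes us to a leaf of weight
at most $8$. Every pair that this leaf marks is alive there, and its term is at
most $8$.
\end{proof}

Take this leaf, and let $0\le y_1<\dots<y_k$ be the integers $t-j$, where $j$
runs over the depths of its marked edges. For $r<k$, the lemma gives
\[
 8y_{r+1}^2\ge8(y_{r+1}-y_r)^2\ge(3/2)^{y_r}\ge2^{y_r/2},
\]
so $y_{r+1}\ge2^{y_r/4}/3$. With $z_r:=y_r/8$ this reads
$z_{r+1}\ge4^{z_r}/24$. For $r\ge41$ we have $y_r\ge40$, hence $z_r\ge5$ and
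$2^{z_r}>24$. It follows that $z_{r+1}\ge2^{z_r}$ for $41\le r<k$. Since
$z_{41}\ge\tower_2(1)$, we obtain
\[
 t\ge y_k\ge z_k\ge\tower_2(k-40).
\]
A subtree branches off at each of the $t$ inner nodes on the path to our leaf,
so $T$ has more than $t$ leaves. They carry distinct clauses of $F$, which
proves the theorem.
\qed

\section{Open Problems}

The two bounds in Theorem~\ref{thm-bounds} are still a factor of order $k^4$
apart. Which power of $k$ is the right one? Our proofs also leave two questions
of~\cite{Sch10} untouched. One asks for explicit unsatisfiable linear $k$-CNF
formulas with $2^{O(k)}$ clauses. The other asks whether the doubly exponential
bound of Theorem~\ref{thm-treelike} extends to general resolution, where a
derived clause may be used many times.

\end{document}
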